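\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multipath Streaming With I.I.D.\ Delays:\\ A Short Proof And A Correction Of The Starvation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the streaming of a file of $N$ chunks over $K$ links with i.i.d., light-tailed delays. Combes, Sidi and Elayoubi gave three upper bounds on the starvation probability of upper balanced policies: a general one, one for underload, and one for sub-Gaussian delays at critical load or in overload. We derive all three from a one-line induction, without martingales or any quoted maximal inequality. The underload inequality is obtained as published. The other two are false as published, because a link may receive more than its proportional share of the chunks. We prove them unchanged when this does not happen, and with $N+K-1$ in place of $N$ in general. An example shows that no smaller shift of $N$ suffices.
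\end{abstract}

\section{Introduction}

We study a player that downloads the chunks of a file over several links with random delays. It waits for a pre-buffering time, then consumes one chunk per time unit, and it starves if a chunk is missing when its turn comes. Combes, Sidi and Elayoubi~\cite{CSE} proposed to assign chunks to links in advance, in proportion to the link rates, by what they call upper balanced policies. Their main result, \cite[Theorem~2]{CSE}, bounds the starvation probability of these policies for i.i.d.\ delays. Together with a counting lower bound, it is the basis of their conclusion that such policies are order optimal.

Their proof applies Doob's maximal inequality to an exponential submartingale. The submartingale property requires a certain cumulant $F_k(a)$ to be nonnegative, and this constraint creates further work. In underload one must produce a positive zero of $F_k$, through a case distinction, a tail estimate and a continuity argument. In the other regimes one must check the sign of $F_k$ by Jensen's inequality.

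{\bf Our contribution}: We give a proof that needs none of these steps. We condition on the first delay and use induction, carrying along an arbitrary nonnegative \emph{upper bound} $\theta$ on $F_k(a)$. The sign of $F_k$ is then irrelevant, and the three statements of the theorem are three choices of $\theta$.

The theorem also needs two corrections. First, the proof in~\cite{CSE} asserts that no link receives more than its proportional share of the $N$ chunks. This is not true in general, and statements (i) and (iii) of the theorem can then fail. We prove them exactly as published whenever the assertion holds, and for every upper balanced policy with $N+K-1$ in place of $N$. Second, the positive zero of $F_k$ may not exist. We prove statement (ii) with an exponent that is always positive in underload and is at least the published one. The separate diffusion approximation for Markovian delays, \cite[Theorem~3]{CSE}, is not treated here.

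Section~\ref{sec:related} credits earlier work and section~\ref{sec:model} fixes the notation. Section~\ref{sec:limits} recalls the lower bound and the policies; the main proof uses only the definition~\eqref{eq:ub} from it. That proof is in section~\ref{sec:perf}. Section~\ref{sec:cases} gives the counterexamples, and we conclude in section~\ref{sec:conclusion}.

\section{Related work}\label{sec:related}

\subsection{Multipath streaming}
The model, the policies and the form of the bounds are due to~\cite{CSE}, whose arXiv version is the one we refer to throughout. So is the idea of treating each link separately and comparing its deadlines with an arithmetic progression. We know of no other proof of their theorem, and of no earlier correction.

\subsection{Ruin probabilities and queues}
For one link, the underload bound is Lundberg's inequality, known in queueing theory as Kingman's bound. Proving it by induction on the number of steps is classical, see Kingman~\cite{Kingman} and \cite[Chapter~4]{Kaas}. Our lemma~\ref{lem:main} is this induction with a factor $e^{\theta}$ allowed at each step. The inequality it gives is not new. It follows from \cite[Lemma~1]{ZSG} of Zhou, Sakhanenko and Guo, and it belongs to the line-crossing bounds of Howard et al.~\cite{HRMS}. Both works rely on a martingale maximal inequality, so quoting them would only move that step elsewhere. Defining the exponent as a supremum is also standard, see \cite[equation~(9)]{ZSG}. What we add is that the elementary induction covers the whole streaming theorem at once, and the corrected statement of that theorem.

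\subsection{Apportionment}
The request rule of~\cite{CSE} is the Jefferson--D'Hondt method for allocating seats, with links as parties and chunks as seats. Upper balance is the known bound on the seat excess of this method, see Janson~\cite[Theorem~3.3, $\beta=1$]{Janson}. Our proof of proposition~\ref{prop:policy} uses the usual description of the method by sorted quotients.

\section{The model}\label{sec:model}

\subsection{Basic Description}
There are $N\ge1$ chunks and $K\ge1$ links. A policy $\pi$ sends chunk $n$ to link $\pi_n$, and $d_k(n)$ counts the chunks among the first $n$ that go to link $k$. Each link serves its chunks in increasing order, and the $\ell$-th chunk on link $k$ takes time $X_k(\ell)$. The $d$-th chunk on link $k$ therefore arrives at time
\[
M_k(d)=X_k(1)+\dots+X_k(d),\qquad M_k(0)=0.
\]
Given a pre-buffering time $B$, chunk $n$ is \emph{late} if it arrives strictly after its deadline $n+B$. The starvation probability $P^N(\pi,B)$ is the probability that some chunk is late. A \emph{static} policy is fixed in advance, while an \emph{oracle} policy may depend on all the delays.

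\subsection{Assumptions}
\begin{assumption}[I.i.d.\ delays]\label{as:iid}
On each link $k$ the delays are i.i.d., with mean $\mu_k>0$ and variance $\sigma_k^2$, and $G_k(a)=\log\EE[e^{aX_k(1)}]$ is finite for $a$ near $0$.
\end{assumption}
\begin{assumption}[Independent links]\label{as:links}
The $K$ sequences of delays are mutually independent.
\end{assumption}
The sum rate is $R=\sum_k 1/\mu_k$, and the frequency of link $k$ is $f_k=1/(R\mu_k)$, so that $\sum_k f_k=1$. Underload, critical load and overload mean $R>1$, $R=1$ and $R<1$ respectively. Link $k$ is \emph{$v_k^2$-sub-Gaussian} if $G_k(a)\le a\mu_k+a^2v_k^2/2$ for all $a\ge0$. We take $v_k>0$; bounds for $v_k=0$ follow by letting $v_k\downarrow0$. We write $\Psi(x)$ for the probability that a standard normal variable exceeds $x$. No proof uses the sign of the delays, so Gaussian delays are allowed, as in~\cite{CSE}.

\section{Performance limits and algorithms}\label{sec:limits}

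\subsection{Fundamental Limits}
The benchmark for the upper bounds is \cite[Theorem~1]{CSE}. We include a condensed version of its counting proof, so that the comparison can be checked here.

\begin{theorem}\label{th:lower}
Let $\pi$ be an oracle policy.

(i) For $B\ge0$, set $D_k(n)=\sup\{d\ge0: M_k(d)\le n+B\}$. Then
\[
P^N(\pi,B)\ge\PP\Big[\exists n\in\{1,\dots,N\}:\ \sum_{k=1}^K D_k(n)<n\Big].
\]

(ii) Under assumptions~\ref{as:iid} and~\ref{as:links}, with $R\le1$, all $\sigma_k>0$ and $b\ge0$,
\[
\liminf_{N\to\infty}P^N\big(\pi,(R^{-1}-1)N+b\sqrt N\big)\ge\prod_{k=1}^K\Psi\Big(\frac{b}{\sigma_k\sqrt{f_k}}\Big).
\]
\end{theorem}

\bp
(i) If no chunk is late, then $M_k(d_k(n))\le n+B$ for all $k$ and $n$. Hence $\sum_kD_k(n)\ge\sum_kd_k(n)=n$.

(ii) Some link $k$ receives at least $m_k=\lceil f_kN\rceil$ chunks, and the last deadline is $N/R+b\sqrt N$. So a chunk is late if $M_k(m_k)>N/R+b\sqrt N$ for every $k$. These $K$ events are independent. Since $m_k\mu_k=N/R+O(1)$, the central limit theorem shows that their probabilities tend to $\Psi(b/(\sigma_k\sqrt{f_k}))$.
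\ep

\subsection{Efficient Algorithms}
A static policy is \emph{$f$-upper balanced} if
\begin{equation}\label{eq:ub}
d_k(n)\le(n+K-1)f_k\quad\text{for all $k$ and $n$.}
\end{equation}
The rule of \cite[Proposition~1]{CSE} produces such a policy.

\begin{proposition}\label{prop:policy}
For each $n$, let $\pi_n$ be a link minimizing $(d_k(n-1)+1)/f_k$. Then $\pi$ is $f$-upper balanced. If all the numbers $f_kN$ are integers, then also $d_k(N)\le f_kN$ for all $k$.
\end{proposition}

\bp
The rule merges the $K$ sequences $(d/f_k)_{d\ge1}$ into one list $t_1\le t_2\le\cdots$, where $t_n$ is the minimum at step $n$. Thus $d_k(n)\le f_kt_n\le d_k(n-1)+1$. Summing the second inequality over $k$ gives $t_n\le n+K-1$, and the first then gives~\eqref{eq:ub}. If all $f_kN$ are integers, exactly $N$ terms of the list are at most $N$, so $t_N\le N$.
\ep

\section{Performance evaluation}\label{sec:perf}

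\subsection{Performance for i.i.d.\ delays}
Define
\[
F_k(a)=G_k(a)-a/f_k,\qquad {\cal G}_k=\{a:F_k(a)\ge0\},\qquad a_k^\star=\sup\{a\ge0:F_k(a)\le0\}\in[0,\infty].
\]
The idea is that a link which starts with slack $x$ is left, after its first chunk, with the same problem and slack $x+1/f_k-X_k(1)$. The lemma below is stated for all real $x$, so that the induction also covers the case where the slack has run out.

\begin{lemma}\label{lem:main}
Under assumption~\ref{as:iid}, fix a link $k$ and real numbers $a,\theta\ge0$ with $F_k(a)\le\theta$. For every integer $m\ge0$ and every real $x$,
\[
u_m(x):=\PP\big[\exists d\in\{0,\dots,m\}:\ M_k(d)>x+d/f_k\big]\le e^{m\theta-ax}.
\]
\end{lemma}

\bp
For $x<0$ the right side is at least $1$. For $x\ge0$ the index $d=0$ does not contribute. So $u_0(x)=0$, and conditioning on $X_k(1)$ gives, by induction on $m$,
\[
u_{m+1}(x)=\EE\big[u_m\big(x+1/f_k-X_k(1)\big)\big]\le e^{m\theta-ax}\,e^{F_k(a)}\le e^{(m+1)\theta-ax}.
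\]
\ep

\begin{theorem}\label{th:main}
Let assumptions~\ref{as:iid} and~\ref{as:links} hold and let $\pi$ be $f$-upper balanced. Let $L$ be any real number such that $d_k(N)\le f_kL$ for all $k$, and set $N_k=f_kL$. By~\eqref{eq:ub}, $L=N+K-1$ is always allowed.

(i) For $b\ge0$,
\[
P^N(\pi,b+K-1)\le1-\prod_{k=1}^K\Big[1-\inf_{a\in{\cal G}_k}e^{N_kF_k(a)-ab}\Big].
\]

(ii) If $R>1$, then every $a_k^\star$ is positive, and for $b>0$,
\[
P^N(\pi,b+K-1)\le1-\prod_{k=1}^K\big[1-e^{-a_k^\star b}\big].
\]

(iii) If $R\le1$ and each link $k$ is $v_k^2$-sub-Gaussian, then for $b>0$,
\[
P^N\big(\pi,(R^{-1}-1)L+b+K-1\big)\le1-\prod_{k=1}^K\Big[1-e^{-b^2/(2v_k^2N_k)}\Big].
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Without assumption~\ref{as:links}, the three statements hold with each right side $1-\prod_k[1-\varepsilon_k]$ replaced by $\sum_k\varepsilon_k$.
\end{corollary}

\bp
Write the pre-buffering time as $x+K-1$, and let $p_k$ be the probability that some chunk on link $k$ is late. Then $P^N\le\sum_kp_k$, and $P^N=1-\prod_k(1-p_k)$ for independent links. Each $\varepsilon_k$ lies in $[0,1]$, so for both results it suffices to show $p_k\le\varepsilon_k$.

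If chunk $n$ is the $d$-th on link $k$, then by~\eqref{eq:ub} its deadline $n+x+K-1$ is at least $x+d/f_k$. Lemma~\ref{lem:main} with $m=d_k(N)\le N_k$ therefore gives
\[
p_k\le e^{N_k\theta-ax}\qquad\text{whenever $a,\theta\ge0$ and $F_k(a)\le\theta$.}
\]

(i) Take $x=b$ and $\theta=F_k(a)$. (If $a\in{\cal G}_k$ is negative or $F_k(a)=\infty$, then $e^{N_kF_k(a)-ab}\ge1$ anyway.)

(ii) Take $x=b$ and $\theta=0$, and optimize over all $a\ge0$ with $F_k(a)\le0$. We have $a_k^\star>0$ because $F_k(0)=0$ and $F_k'(0)=\mu_k(1-R)<0$.

(iii) Take $x=(R^{-1}-1)L+b$ and $\theta=a\mu_k(1-R)+a^2v_k^2/2$. Since $N_k\mu_k=L/R$, the exponent equals $N_ka^2v_k^2/2-ab$. Choose $a=b/(v_k^2N_k)$.
\ep

\subsection{Comparison with the published statement}
Statements (i) and (iii) of \cite[Theorem~2 and Corollary~1]{CSE} are the formulas above with $L=N$. The proof there asserts that $d_k(n)\le f_kN$, which is precisely the condition for $L=N$ to be allowed. It holds when $K=1$, and for the policy of proposition~\ref{prop:policy} when all $f_kN$ are integers. It cannot hold if some $f_kN$ is not an integer, since the $d_k(N)$ and the $f_kN$ both sum to $N$.

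Statement (ii) does not involve $L$. The exponent in~\cite{CSE} is $+\infty$ if $X_k(1)<1/f_k$ almost surely, and is otherwise the largest nonnegative zero of $F_k$. In both cases it is at most our $a_k^\star$, so (ii) implies the published inequality.

The correction does not affect order optimality. In underload, (ii) reaches any positive target probability with a pre-buffering time independent of $N$. For $R\le1$ and independent sub-Gaussian links, take $L=N+K-1$ and $b=\beta\sqrt N$ in (iii). The pre-buffering time is then
\[
(R^{-1}-1)N+\beta\sqrt N+(K-1)/R,
\]
and as $N\to\infty$ the bound tends to $1-\prod_k[1-e^{-\beta^2/(2v_k^2f_k)}]$. This is the published value, and it is small for large $\beta$. If all $\sigma_k>0$, theorem~\ref{th:lower} shows that no policy makes the starvation probability tend to $0$ with $\beta$ fixed.

\section{Case Studies}\label{sec:cases}
The examples below show that both corrections are necessary.

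\subsection{Links with constant delays}
\begin{proposition}\label{prop:counter}
Let $K\ge2$ and $N\equiv1\pmod K$, and let every delay equal $2K$. For every policy and every $L$ with $0<L<N+K-1$, in particular for $L=N$, inequalities (i) and (iii) of theorem~\ref{th:main} and of corollary~\ref{cor:main} fail for suitable $b$ and $v_k$.
\end{proposition}

\bp
Here $R=1/2$, $f_k=1/K$ and $F_k(a)=Ka$, and the links are $v^2$-sub-Gaussian for every $v>0$. Choose $0<\beta<N+K-1-L$ and $B=L+\beta+K-1$. Some link receives at least $(N+K-1)/K$ chunks. The last of them arrives no earlier than $2(N+K-1)>N+B$, so $P^N(\pi,B)=1$.

In (i) this pre-buffering time corresponds to $b=L+\beta$. Then $e^{N_kF_k(a)-ab}=e^{-a\beta}$, so the right side is $0$. In (iii) it corresponds to $b=\beta$, and the right side tends to $0$ as $v\downarrow0$.
\ep

\begin{remark}
The failure of (i) with $L=N$ is not confined to overload or to constant delays. Take $K=2$ and $N=1$, with delays equal to $4$ with probability $p\in(0,1)$ and to $0$ otherwise. Then $R=1/(2p)$ can lie in any of the three regimes. For $b=3/2$ the deadline is $7/2$, so the starvation probability is $p$. But $0\le F_k(a)\le2a$ for large $a$, so the bound with $N_k=1/2$ is $0$.
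\end{remark}

\subsection{Links without a positive zero}
Take $K=1$ and delays uniform on $\{1/2,1\}$. Then $R=4/3$ and $F_1(a)<0$ for all $a>0$. The exponent of~\cite{CSE} is $0$, although it is claimed there to be positive, while ours is $+\infty$.

A positive zero can also be missing for unbounded delays. Take $K=1$ and delays distributed as $cY$, where $Y$ has density proportional to $e^{-y}(1+y)^{-2}$ on $[0,\infty)$ and $0<c\log\EE[e^Y]<1$. By convexity, $G_1(a)\le ac\log\EE[e^Y]<a$ for $0<a\le1/c$, and in particular $R>1$. For $a>1/c$ we have $G_1(a)=\infty$. So $F_1$ jumps from negative values to $+\infty$, and theorem~\ref{th:main}(ii) applies with $a_1^\star=1/c$.

\section{Conclusion}\label{sec:conclusion}
For i.i.d.\ light-tailed delays, the starvation bounds for upper balanced policies follow from one induction and three substitutions. Allowing any nonnegative upper bound on the cumulant removes the search for a zero and the sign check, and the induction replaces the submartingale and Doob's inequality. The two bounds that depend on the file length hold in general with $N+K-1$ in place of $N$, and this shift cannot be reduced.

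\end{document}
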